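# The exact time for equivalence of empirical and theoretical norms along a multidimensional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a positive recurrent elliptic diffusion in $\mathbb R^d$, $d\ge2$, with locally Lipschitz coefficients and invariant law $\mu$, observed on $[0,t]$ from a fixed starting point. We consider all linear spaces of functions on the unit cube which satisfy $\|f\|_\infty^2\le N\mu(f^2)$, and we find the exact worst-case limits of the extreme eigenvalues of their empirical Gram matrices. The relevant times are of order $N^{1-2/d}\log N$ for $d\ge3$ and $(\log N)^2$ for $d=2$. The worst case is attained by histograms with ellipsoidal cells, and the threshold for stability of least squares has the same constant as the Brownian cover time. In the plane, regular piecewise polynomials and trigonometric polynomials with a square of frequencies attain the limits too. We assume no reversibility, no rate of mixing and no localized basis.

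**Key words:** diffusion process, least squares, empirical norm, cover time, symmetrization, deviation inequalities.

## 1 Introduction

Let $X$ be a positive recurrent diffusion in $\mathbb R^d$,
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,\tag{1.1}$$
with invariant probability $\mu$. Least squares estimation on a space $S$ of functions on $K=[0,1]^d$ rests on a comparison of the two norms
$$\|f\|_t^2=\frac1t\int_0^tf^2(X_s)\,ds,\qquad \|f\|_\mu^2=\int f^2\,d\mu .$$

For $d=1$, Löcherbach, Loukianova and Loukianov [15] analyse their adaptive drift estimator on the event $\Omega_t$ that the ratio of these quantities stays in $[1/2,3/2]$ on $S$. They control $\Omega_t$ when $S$ has dimension at most $t$, satisfies a norm connection between $L^\infty$ and $L^2$, and has a localized basis. The last condition excludes trigonometric spaces. They also point to multidimensional diffusions as a possible extension.

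We keep only the norm connection and ask: *exactly how large can a model be before $\Omega_t$ fails, and which model fails first?* On the line no model fails, because normalized local time converges uniformly on $K$ [23]. For $d\ge2$ there is no local time, and the question has a nontrivial answer.

Norm comparisons of this kind appear in Comte et al. [6] and, in higher dimension, in Schmisser [20] and Nickl and Ray [18]. They concern particular bases and dimensions at most of order $t$. For independent observations, Cohen et al. [5] show that a sample size of order $N\log N$ suffices for every space with $\|f\|_\infty^2\le N\|f\|_\mu^2$. Exact constants are known for the occupation of small sets. See [7, 8] for cover times, Goodman and den Hollander [11] for the largest holes of a Brownian path, and Abe [1] for extreme local times of planar random walk. These results concern functions with disjoint supports. I know of no exact result for general spaces, in which a single function can combine the fluctuations of many distant sites.

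This paper has two aims. The first is to prove that such combinations gain nothing: at first order, no space with norm connection constant $N$ is worse than a histogram whose cells are suitable ellipsoids of mass about $1/N$. This yields the worst-case limits of both extreme eigenvalues (theorem 3.1), and the sharp threshold for $\Omega_t$ (corollary 3.2). The second is to obtain the limits for the usual models in the plane. For regular piecewise polynomials, and for trigonometric polynomials with a square of frequencies, they are
$$(1\pm\sqrt y)_+^2,\qquad y=\lim\frac{(\log D)^2}{2\pi\rho\,t}.$$
Here $D$ is the dimension and $\rho$ is defined in (2.1). These are the Marchenko–Pastur edges when $y\le1$, with $y$ in place of the ratio of dimension to sample size.

The main difficulty lies in $d\ge3$, where the shape of the cells matters. We cut $K$ into cells much smaller than $N^{-1/d}$. Knight's theorem shows that the cells with atypical occupation time lie in a sparse random set with an independence property. A random submatrix estimate then confines the extreme eigenvalues to boundedly many cells, and symmetrization identifies the worst configuration.

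The results are asymptotic, and they concern the norm comparison only. In drift estimation the variance term $D/t$ limits the useful dimension for a separate reason.

Section 2 gives the assumptions and section 3 the results. Section 4 contains the deviation inequalities. Sections 5 and 6 prove the bound for all models, section 7 proves that it is attained, and section 8 gives examples.

## 2 Model assumptions

We write $^*$ for transposition and $a=\sigma\sigma^*$.

**Assumption 2.1**

1. $d\ge2$, the functions $b$ and $\sigma$ are locally Lipschitz, and the $d\times d$ matrix $\sigma(y)$ is invertible for every $y$.
2. The solution of (1.1) does not explode and has an invariant probability $\mu$.

Point 2 holds, for instance, if $\operatorname{tr}a\le\sigma_1^2$ and $\langle y,b(y)\rangle\le-\gamma$ outside a ball, with $2\gamma>\sigma_1^2$.

We use the following classical consequences [3, 9, 13]. The law $\mu$ has a continuous positive density $p$, the process is ergodic, and its transition laws are absolutely continuous. For bounded Borel $f$, the semigroup $P_sf$ solves the backward equation classically for $s>0$. On compact sets, $|\nabla P_sf|\le Cs^{-1/2}\|f\|_\infty$ for $s\le1$.

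The diffusion enters our limits only through
$$\rho=\min_K\,p\sqrt{\det a}.\tag{2.1}$$

**Definition 2.2** $\mathcal S_N$ is the set of nonzero finite-dimensional spaces $S$ of Borel functions vanishing outside $K$ such that $\sup_yf^2(y)\le N\|f\|_\mu^2<\infty$ for all $f\in S$.

Let $\varphi=(\varphi_1,\dots,\varphi_D)^*$ be an orthonormal basis of $S$ in $L^2(\mu)$. Then $|\varphi|^2\le N$, and hence $D\le N$. Put $\mu_t(V)=t^{-1}\int_0^tV(X_s)ds$. The extreme eigenvalues of the Gram matrix $G=\mu_t(\varphi\varphi^*)$ are
$$\lambda_t^-(S)=\min_{f\in S\setminus\{0\}}\frac{\|f\|_t^2}{\|f\|_\mu^2},\qquad\lambda_t^+(S)=\max_{f\in S\setminus\{0\}}\frac{\|f\|_t^2}{\|f\|_\mu^2}.$$
Thus $\Omega_t(S)=\{1/2\le\lambda_t^-\le\lambda_t^+\le3/2\}$.

### 2.1 Examples of models

Indicators of disjoint subsets of $K$, each of mass at least $1/N$, span an element of $\mathcal S_N$. We call it a histogram. Since $p$ is bounded below on $K$, any $D$-dimensional space satisfying the norm connection of [15] belongs to $\mathcal S_{CD}$. This covers piecewise polynomials of fixed degree on regular grids, and trigonometric polynomials with an arbitrary symmetric set of frequencies.

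## 3 The extreme eigenvalues

Let $B$ be the centred ball of volume one, $\omega_d$ the volume of the ball of radius one, and $J(f)=\frac12\int_{\mathbb R^d}|\nabla f|^2$. For $d=2$ put
$$g_N=\rho^{-1}\log N,\qquad I(r)=2\pi(\sqrt r-1)^2,\quad r\ge0 .$$
For $d\ge3$ put
$$g_N=\rho^{-2/d}N^{1-2/d},\qquad I(r)=\inf\Big\{J(f):\ f-1\in L^{2d/(d-2)},\ \int_Bf^2=r\Big\}.$$
This is a Donsker–Varadhan rate, of the kind that governs occupation profiles of random interlacements [14].

The function $I$ is convex, because $J(\sqrt u)$ is convex in $u$. It is lower semicontinuous by Rellich's theorem, hence continuous on $[0,\infty)$. We have $I(1)=0$, and Sobolev's inequality gives $I(r)\ge c(\sqrt r-1)^2$. For $d\ge3$, $I(0)=\frac12d(d-2)\omega_d^{2/d}$ is the energy of the equilibrium potential of $B$.

For $d\ge3$, the value $I(r)$ is approached by smooth positive radial functions equal to $1$ outside a ball, with $\int_Bf^2\to r$. To see this, approximate $f-1$ by test functions and replace $f^2$ by the spherical average of $(f^2+\delta)/(1+\delta)$.

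From now on $N,t\to\infty$ in such a way that
$$\frac{t}{g_N\log N}\to\tau\in(0,\infty).\tag{3.1}$$
Define $r^-<1<r^+$ by
$$[r^-,r^+]=\{r\ge0:\ \tau I(r)\le1\}.$$

**Theorem 3.1** *Grant assumption 2.1 and (3.1), and fix $x\in\mathbb R^d$.*

*(i) For every $\varepsilon>0$,*
$$\inf_{S\in\mathcal S_N}\mathbb P_x\big(r^--\varepsilon\le\lambda^-_t(S)\le\lambda_t^+(S)\le r^++\varepsilon\big)\to1 .$$

*(ii) There are deterministic histograms $S_N\in\mathcal S_N$, whose cells are ellipsoids, such that $\lambda_t^\pm(S_N)\to r^\pm$ in $\mathbb P_x$-probability.*

**Corollary 3.2** *Under the same assumptions, put $\tau_\Omega=1/\min\{I(1/2),I(3/2)\}$ and $\tau_*=1/I(0)$.*

1. *$\inf_{S\in\mathcal S_N}\mathbb P_x(\Omega_t(S))$ tends to $1$ if $\tau>\tau_\Omega$, and to $0$ if $\tau<\tau_\Omega$.*
2. *If $\tau>\tau_*$, then $r^->0$ and $\inf_{S\in\mathcal S_N}\mathbb P_x(\lambda_t^-(S)\ge r^-/2)\to1$. If $\tau\le\tau_*$, then $\lambda_t^-(S_N)\to0$ in probability.*

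**Proof** This follows from theorem 3.1 and the convexity and continuity of $I$. ∎

On the event in point 2 the least squares contrast has a unique minimizer on $S$, and $\|f\|_\mu^2\le2\|f\|_t^2/r^-$ on $S$. The largest $N$ for which all models are stable in this sense is given, at first order, by
$$\log N\sim\sqrt{2\pi\rho\,t}\quad(d=2),\qquad N\sim\Big(\frac{(d-2)^2(\omega_d\rho)^{2/d}}{2}\,\frac t{\log t}\Big)^{d/(d-2)}\quad(d\ge3).$$
For $\rho=1$, the time $\tau_*g_N\log N$ is asymptotically the time that Brownian motion on the unit torus needs to hit all balls of volume $1/N$ [7, 8].

**Theorem 3.3** *Grant assumption 2.1 with $d=2$. Let $S$ be either the piecewise polynomials of a fixed degree on the regular $n\times n$ partition of $K$, or the trigonometric polynomials on $K$ with frequencies in $\{-n,\dots,n\}^2$. Let $D=\dim S$. If $n,t\to\infty$ and $(\log D)^2/(2\pi\rho t)\to y\in(0,\infty)$, then for every $x$*
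$$\lambda_t^\pm(S)\to(1\pm\sqrt y)_+^2\quad\text{in }\mathbb P_x\text{-probability}.$$

## 4 Probabilistic tools

Put $\mathcal E(f)=\frac12\int|\sigma^*\nabla f|^2d\mu$, summed over coordinates if $f$ is vector-valued. Fix an open ball $U$ containing $x$ and $[-1,2]^d$. Put $\kappa=1_U/\mu(U)$ and $c_t=\mu_t(\kappa)$. The ergodic theorem gives $c_t\to1$. All deviations will be measured against $c_t$, which is why no mixing rate is needed.

Constants $C$ never depend on $N$, $t$ or $S$. The abbreviation *w.h.p.* means with $\mathbb P_\mu$-probability tending to one, uniformly in $S\in\mathcal S_N$.

### 4.1 A matrix Feynman–Kac bound

For $D=1$ the next bound is due to Wu [24]. For related matrix inequalities for Markov chains, see [10, 12, 17, 25]. The use of Lieb's theorem follows Tropp [22].

**Proposition 4.1** *Let $V$ be a bounded Borel function with values in the symmetric $D\times D$ matrices. Suppose that $\int\langle F,VF\rangle d\mu\le\mathcal E(F)$ for all bounded $F\in C^1(\mathbb R^d,\mathbb R^D)$. Then*
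$$\mathbb P_\mu\big(\lambda_{\max}(t\mu_t(V))\ge u\big)\le De^{-u}.$$

**Proof** For bounded Borel $F$, the bracket of the martingale $P_{s-v}F(X_v)$, $v<s$, gives
$$\|P_sF\|_\mu^2+2\int_0^s\mathcal E(P_vF)\,dv\le\|F\|_\mu^2 .$$
Put $\Delta=t/n$. Let $\zeta$ be exponential with mean $\Delta$, and $\mathcal R=\mathbb EP_\zeta$. We have $\mathbb E\int_0^\zeta\mathcal E(P_vF)dv=\Delta\,\mathbb E\,\mathcal E(P_\zeta F)$ and $e^{2\Delta V}\preceq(1+C\Delta^2)\mathrm{Id}+2\Delta V$. Jensen's inequality and the hypothesis therefore give
$$\|e^{\Delta V}\mathcal RF\|_\mu^2\le\mathbb E\big[(1+C\Delta^2)\|P_\zeta F\|_\mu^2+2\Delta\,\mathcal E(P_\zeta F)\big]\le(1+C\Delta^2)\|F\|_\mu^2.\tag{4.1}$$

Let $T_1<T_2<\cdots$ be an independent Poisson process of rate $1/\Delta$. Define $\Psi_0=\mathrm{Id}$ and $\Psi_k=\exp(\Delta V+\log\mathcal R\Psi_{k-1})$. By Lieb's theorem [16], $A\mapsto\operatorname{tr}\exp(H+\log A)$ is concave on positive definite matrices for each symmetric $H$. Successive conditioning yields
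$$\mathbb E_\mu\operatorname{tr}\exp\Big(\Delta\sum_{k\le n}V(X_{T_k})\Big)\le\int\operatorname{tr}\Psi_n\,d\mu .$$
The Golden–Thompson inequality gives $\operatorname{tr}\Psi_k^2\le|e^{\Delta V}\mathcal R\Psi_{k-1}|_{HS}^2$. Applying (4.1) to each column, we get $\int\operatorname{tr}\Psi_n^2d\mu\le D(1+C\Delta^2)^n$. Hence $\int\operatorname{tr}\Psi_nd\mu\le D(1+C\Delta^2)^{n/2}$.

The difference $\Delta\sum_{k\le n}V(X_{T_k})-\int_0^{T_n}V(X_s)ds$ is a compensated Poisson integral with second moment $O(n\Delta^2)$, and $T_n\to t$ in probability. Fatou's lemma gives $\mathbb E_\mu\operatorname{tr}e^{t\mu_t(V)}\le D$. Markov's inequality concludes the proof. ∎

### 4.2 Deviation inequalities

In the scalar case it suffices to check the hypothesis of proposition 4.1 for locally Lipschitz $f\ge0$. For such $f$ put $m=\mu(\kappa f^2)^{1/2}$. The Sobolev–Poincaré inequality on $U$ gives
$$\|f-m\|^2_{L^q(U,\mu)}\le Cq\,\mathcal E(f),\tag{4.2}$$
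for $2\le q\le2d/(d-2)$ if $d\ge3$, and for all $2\le q<\infty$ if $d=2$.

**Proposition 4.2** *Let $0\le V\le M$ vanish outside $U$, with $\mu(V)\le1$ and $M\ge3$. For $0<\delta\le1$ and $u>0$,*
$$\mathbb P_\mu\Big(|\mu_t(V)-\mu(V)c_t|\ge\delta c_t+\frac{Cg_Mu}{\delta t}\Big)\le2e^{-u}.$$

**Proof** Use Hölder's inequality and (4.2), with $q=2d/(d-2)$ or $q=2\log M$. This gives $\int V(f-m)^2d\mu\le Cg_M\mathcal E(f)$. Also $|f^2-m^2|\le\delta m^2+2\delta^{-1}(f-m)^2$. So proposition 4.1 applies to $\delta(Cg_M)^{-1}\big[\pm(V-\mu(V)\kappa)-\delta\kappa\big]$. ∎

The next inequality carries the exact constant.

**Proposition 4.3** *For every $\varepsilon>0$ there is $\beta>0$ such that the following holds for large $N$. If $0\le V\le N$, $\mu(V)\le1$, and $V$ vanishes at distance more than $1/\log N$ from $K$, then*
$$\mathbb P_\mu\big(1+\mu_t(V)-\mu(V)\notin[r^--\varepsilon,r^++\varepsilon],\ |c_t-1|\le\beta\big)\le N^{-1-\beta}.$$

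**Proof** Let $r=r^\pm\pm\varepsilon$. We may assume $r>0$, since otherwise the lower deviation is impossible. Then $\tau I(r)>1$. Let $\theta$ be a subgradient of $I$ at $r$; it has sign $\pm$. Fix a small $\delta>0$.

*Step 1: symmetrization.* For $w\ge0$, let $w^\sharp$ be the radial nonincreasing function with $|\{w^\sharp>s\}|=N\mu(w>s)$. There is a neighbourhood $K'\subset U$ of $K$ such that
$$J(w^\sharp)\le(1+\delta)\rho^{-2/d}N^{1-2/d}\,\mathcal E(w)\tag{4.3}$$
whenever $w$ is Lipschitz, supported in $K'$, and $\mu(w>0)$ is small enough.

This is the Bérard–Meyer argument [2], which we recall. Take a finite partition of unity on whose supports $a$ and $p$ are almost constant. Apply the Euclidean isoperimetric inequality to each piece and add. For any $\delta'>0$ and $K'$ small enough, every $u$ supported in $K'$ satisfies
$$d(\omega_d\rho)^{1/d}\|u\|_{L^{d/(d-1)}(\mu)}\le(1+\delta')\int|\sigma^*\nabla u|\,d\mu+C\int|u|\,d\mu .$$
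If $\mu(u\ne0)$ is small, Hölder's inequality absorbs the last term. The level sets of $w$ thus satisfy the Euclidean isoperimetric inequality for the measure $N\mu$, with the extra factor $(N\rho)^{1/d}$, up to an error of order $\delta'$. The coarea proof of the Pólya–Szegő inequality gives (4.3).

*Step 2: a Euclidean inequality.* Put $e_N=1$ for $d\ge3$ and $e_N=1+\log N$ for $d=2$. For $m'>0$,
$$m'^2\,I\Big(m'^{-2}\int_B(m'\pm w^\sharp)^2\Big)\le e_NJ(w^\sharp).$$
For $d\ge3$ this is the definition of $I$. For $d=2$, the function $w^\sharp$ vanishes outside the disc of area $N$, whose radius we call $R$. Hence $w^\sharp(y)^2\le\pi^{-1}J(w^\sharp)\log(R/|y|)$. Integration gives $2\pi\int_B(w^\sharp)^2\le e_NJ(w^\sharp)$, and the triangle inequality in $L^2(B)$ gives the claim. By convexity of $I$,
$$\theta\int_B\big((m'\pm w^\sharp)^2-m'^2\big)\le e_NJ(w^\sharp)+\big(\theta(r-1)-I(r)\big)m'^2 .\tag{4.4}$$

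*Step 3: the quadratic form.* Let $f\ge0$ with $e:=g_N\mathcal E(f)<\infty$. Fix a cutoff $0\le\zeta\le1$, supported in $K'$ and equal to $1$ near $K$. Put
$$m'=(m\pm\delta\sqrt e)_+,\qquad w=\zeta\,\big(\pm(f-m')\big)_+ .$$
Where $w>0$ we have $|f-m|>\delta\sqrt e$. So (4.2) gives $\mu(w>0)\le C/(\delta^2g_N)\to0$. By Hölder's inequality and (4.2) with some $q>2$, the term containing $\nabla\zeta$ in $\mathcal E(w)$ is $o(\mathcal E(f))$, uniformly in $f$. Hence (4.3) gives $e_NJ(w^\sharp)\le(1+2\delta)e$ for large $N$.

The function $\Phi(s)=\pm((m'\pm s)^2-m'^2)$ is nonnegative and nondecreasing on the range of $w$. On the support of $V$ we have $\pm(f^2-m'^2)\le\Phi(w)$. Moreover,
$$\int_{\{w>s\}}V\,d\mu\le\min\{1,N\mu(w>s)\}=|B\cap\{w^\sharp>s\}| .$$
Therefore $\theta\int V(f^2-m'^2)d\mu$ is at most the left side of (4.4). If $m'=0$ then $w=0$, and (4.4) is trivial. Since $|m'^2-m^2|\le2\delta(m^2+e)$, we obtain
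$$\theta\int V(f^2-m^2)\,d\mu-\big(\theta(r-1)-I(r)+C\delta\big)m^2\le(1+C\delta)\,g_N\mathcal E(f),$$
where $C$ depends only on $r$.

*Step 4.* Proposition 4.1 now applies to
$$\widetilde V=\frac{\theta V-\big(\theta\mu(V)+\theta(r-1)-I(r)+C\delta\big)\kappa}{(1+C\delta)g_N}.$$
Suppose that $\pm(1+\mu_t(V)-\mu(V)-r)\ge0$ and $|c_t-1|\le\delta$. Then
$$t\mu_t(\widetilde V)\ge\big(\tau I(r)-C'\delta+o(1)\big)\log N .$$
Since $\tau I(r)>1$, it remains to take $\delta$ and then $\beta$ small. ∎

## 5 Control of $\Omega_t$

We prove theorem 3.1(i). Let $\chi\ge0$ be smooth, supported in $[-1,1]^d$, with $\sum_{i\in\mathbb Z^d}\chi(\cdot-i)=1$. Put $h=\eta N^{-1/d}$, where $\eta$ is a constant, and $\chi_i=\chi(\cdot/h-i)$. Let $\mathcal I$ be the set of $i$ for which $Q_i=h(i+[-1,1]^d)$ meets $K$, so that $|\mathcal I|=O(N)$. For $i\in\mathcal I$ define
$$V_i=\frac{\chi_i}{\mu(\chi_i)},\qquad\ell_i=\mu_t(V_i),\qquad\Pi_i=\int\chi_i\,\varphi\varphi^*d\mu,\qquad\widetilde G=\sum_{i\in\mathcal I}\ell_i\Pi_i .$$
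Then $\Pi_i\succeq0$, $\sum_i\Pi_i=\mathrm{Id}$ and $\operatorname{tr}\Pi_i\le N\mu(\chi_i)$.

**Lemma 5.1** *For $0<\delta\le1$, w.h.p.*
$$G\preceq(1+\delta)\widetilde G+\frac{CNh^2}{\delta g_N}\mathrm{Id},\qquad\widetilde G\preceq(1+\delta)G+\frac{CNh^2}{\delta g_N}\mathrm{Id},$$
*where $C$ does not depend on $\eta$ or $\delta$.*

**Proof** Let $\nu(dy,dz)=\sum_i\chi_i(y)V_i(z)\mu(dy)\mu(dz)$. Then
$$\int\langle\varphi,F\rangle^2d\mu=\int\langle\varphi(y),F(y)\rangle^2d\nu,\qquad\int\Big\langle F,\sum_iV_i\Pi_iF\Big\rangle d\mu=\int\langle\varphi(y),F(z)\rangle^2d\nu .$$
By $|\varphi|^2\le N$ and Poincaré's inequality on the cubes $Q_i$,
$$\int\langle\varphi(y),F(y)-F(z)\rangle^2d\nu\le CNh^2\mathcal E(F).$$
So each of the two forms is at most $1+\delta$ times the other, plus $C\delta^{-1}Nh^2\mathcal E(F)$. Apply proposition 4.1 with $u=2\log N$. ∎

**Proposition 5.2** *Fix $\eta$ large enough if $d=2$, or small enough if $d\ge3$. For every $\varepsilon>0$, w.h.p. the spectrum of $\widetilde G$ lies in $[r^--\varepsilon,r^++\varepsilon]$.*

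The proof is in section 6.

**Proof of theorem 3.1(i)** The quantity $Nh^2/g_N$ tends to $0$ if $d=2$, and equals $\rho^{2/d}\eta^2$ if $d\ge3$. Choose $\delta$ small and then, for $d\ge3$, $\eta$ small. Lemma 5.1 and proposition 5.2 give the assertion under $\mathbb P_\mu$.

It remains to start from $x$. For $\lambda_t^-$, discard the time interval $[0,1]$, which can only decrease $tG$. The law of $X_1$ is absolutely continuous with respect to $\mu$ and does not depend on $N$. So the stationary result applies.

For $\lambda_t^+$, put $s=N^{-2/d}$ and $F(y)=\mathbb P_y(\lambda_t^+>r^++\varepsilon)$. The interval $[0,s]$ contributes at most $Ns=o(t)$ to the norm of $tG$. Hence, for large $N$,
$$\mathbb P_x(\lambda_t^+>r^++2\varepsilon)\le P_sF(x).$$
The gradient estimate gives $P_sF\ge P_sF(x)-C\delta$ on the closed ball with centre $x$ and radius $\delta\sqrt s$. Let $T$ be the hitting time of this ball and $t'=t/\sqrt{\log N}$. Proposition 4.2, applied at time $t'$ to the normalized indicator of the ball, gives $\mathbb P_\mu(T\le t')\to1$. By the strong Markov property,
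$$\mathbb P_\mu(T\le t')\big(P_sF(x)-C\delta\big)\le\mathbb P_\mu\Big(\Big\|\int_0^{t+t'+s}\varphi\varphi^*(X_v)\,dv\Big\|>t(r^++\varepsilon)\Big).$$
Since $t+t'+s\sim t$, the right side tends to $0$ uniformly in $S$. Let $\delta\to0$. ∎

## 6 Proof of proposition 5.2

If $d=2$, take $\eta$ so large that $V_i\le N$ for all $i$. Proposition 4.3 and a union bound show that w.h.p. all $\ell_i$ lie in $[r^--\varepsilon,r^++\varepsilon]$. Since $\sum_i\Pi_i=\mathrm{Id}$, the claim follows.

Let now $d\ge3$, and take $\eta$ so small that $N\mu(\chi_i)\le1$ for all $i$. Individual $\ell_i$ may now fall far outside this interval. Constants may depend on $\eta$ and $\varepsilon$.

### 6.1 Atypical cells are sparse

**Lemma 6.1** *There are constants $\alpha,\Lambda,n_0>0$ and a random set $\mathcal B\subset\mathcal I$ such that, for large $N$:*

1. *w.h.p. $\max_i\ell_i\le\Lambda$, and $|\ell_i-1|\le\varepsilon$ for all $i\notin\mathcal B$;*
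2. *$\mathbb P_\mu(i\in\mathcal B)\le N^{-\alpha}$ for each $i$;*
3. *the events $\{i\in\mathcal B\}$ are independent when $i$ ranges over a set whose points are at mutual distances greater than $n_0$.*

**Proof** Fix $i$ and put $A=a(hi)$. Let $w$ be the Newtonian potential solving $\frac12\operatorname{tr}(AD^2w)=-\chi$. It satisfies $|D^kw(y)|\le C(1+|y|)^{2-d-k}$ for $k\le2$. Let $\zeta$ be a smooth cutoff equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For a large constant $M$ put
$$w_M=w\,\zeta(\cdot/M),\qquad\widetilde\chi=\chi+\tfrac12\operatorname{tr}(AD^2w_M).$$
Then $\int\widetilde\chi=\int\chi=1$ and $|\widetilde\chi|\le CM^{-d}1_{B(0,2M)}$, with $C$ independent of $M$.

Put $u_i=h^2w_M(\cdot/h-i)/\mu(\chi_i)$ and $\widetilde V_i=\widetilde\chi(\cdot/h-i)/\mu(\chi_i)$. Let $\mathcal L$ be the generator of $X$. Since $a$ is locally Lipschitz,
$$|\mathcal Lu_i+V_i-\widetilde V_i|\le C_Mh^{1-d}1_{B(hi,2Mh)} .$$
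Continuity of $p$ gives $\mu(\widetilde V_i)\to1$ uniformly in $i$.

Apply proposition 4.2, with $u=2\log N$, to the normalized positive and negative parts of $\widetilde V_i$. Their suprema are at most $C(Mh)^{-d}$, so the deviation is at most $C(\delta+M^{2-d}/\delta)$. Choose $\delta$ small and then $M$ large. Apply the same proposition to the normalized indicators of the balls $B(hi,2Mh)$. We find that w.h.p., for all $i$,
$$|\mu_t(\widetilde V_i)-1|\le\varepsilon/3,\qquad\mu_t\big(1_{B(hi,2Mh)}\big)\le Ch^d.\tag{6.1}$$
In particular $\ell_i\le\Lambda$ for a constant $\Lambda$, which we take at least $1$.

Let $\mathcal M_i=\int_0^\cdot\nabla u_i(X_s)^*\sigma(X_s)dW_s$. We have $\|u_i\|_\infty\le Ch^{2-d}=O(t/\log N)$. On the event (6.1), Itô's formula gives
$$\ell_i=\mu_t(\widetilde V_i)+\mathcal M_i(t)/t+o(1),\qquad\langle\mathcal M_i\rangle_t\le Cth^{2-d}\le C_1t^2/\log N .$$
By ergodicity $\langle\mathcal M_i\rangle_\infty=\infty$, so $\mathcal M_i=\beta_i(\langle\mathcal M_i\rangle)$ for a Brownian motion $\beta_i$. Define
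$$\mathcal B=\Big\{i:\ \sup_{s\le C_1t^2/\log N}|\beta_i(s)|>\varepsilon t/2\Big\}.$$
Point 1 follows, and point 2 is the Gaussian tail bound.

If $|i-j|>n_0:=4M$, then $u_i$ and $u_j$ have disjoint supports, so $\langle\mathcal M_i,\mathcal M_j\rangle=0$. By Knight's theorem [19, Chapter V], the time-change Brownian motions of pairwise orthogonal continuous local martingales with infinite brackets are mutually independent. This gives point 3. ∎

### 6.2 Sparse sums localize

The next proof adapts the decoupling method for random submatrices of [4, 21]. We use the following form of the matrix Chernoff inequality [22, Theorem 5.1.1]. For independent positive semidefinite $n\times n$ matrices with $\|Z_k\|\le L$,
$$\mathbb E\Big\|\sum_kZ_k\Big\|\le2\Big\|\sum_k\mathbb EZ_k\Big\|+L\log n.\tag{6.2}$$

**Lemma 6.2** *There are a constant $k$ and a deterministic graph on $\mathcal I$, depending on $S$ and of degree $O(\log^4N)$, with the following property. W.h.p. every connected component $\mathcal C$ of $\mathcal B$ has fewer than $k$ vertices, and, simultaneously for all weights $w_i\in[0,\Lambda]$,*
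$$\Big\|\sum_{i\in\mathcal B}w_i\Pi_i\Big\|\le\max_{\mathcal C}\Big\|\sum_{i\in\mathcal C}w_i\Pi_i\Big\|+\varepsilon .$$

**Proof** Let $\Gamma$ be the block column with entries $\Pi_i^{1/2}$. Since $\Gamma^*\Gamma=\mathrm{Id}$, the matrix $R=\Gamma\Gamma^*$ is an orthogonal projection. Its blocks $R_{ij}=\Pi_i^{1/2}\Pi_j^{1/2}$ satisfy
$$\sum_j\|R_{ij}\|^2\le\sum_j\operatorname{tr}(\Pi_i\Pi_j)=\operatorname{tr}\Pi_i\le1.\tag{6.3}$$
Join $i$ and $j$ if $\|R_{ij}\|>\log^{-2}N$ or $|i-j|\le2n_0$, including $i=j$. By (6.3) the degree is at most $n_1=C\log^4N$. Write $R=R'+R''$, where $R'$ retains the blocks of joined pairs. Then $\|R'\|\le n_1$ and $\|R''\|\le1+n_1$.

There are at most $|\mathcal I|n_1^{2k}$ connected sets with $k$ vertices. Each contains at least $k/C$ points at mutual distances greater than $n_0$. By lemma 6.1, it is contained in $\mathcal B$ with probability at most $N^{-\alpha k/C}$. For a large fixed $k$, w.h.p. none is.

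Write $1_{\mathcal B}$ for the projection on the blocks indexed by $\mathcal B$. We claim that
$$\mathbb E_\mu\|1_{\mathcal B}R''1_{\mathcal B}\|\le C/\log N.\tag{6.4}$$
Give the sites of $\mathbb Z^d$ independent uniform labels in $\{0,1,2\}$, independently of $X$. For $l=1,2$, let $\mathcal J_l$ consist of the sites of $\mathcal I$ with label $l$ for which all other sites within distance $n_0$ have label $0$. For $|i-j|>2n_0$, the probability that $i\in\mathcal J_1$ and $j\in\mathcal J_2$ is a constant $c>0$. For the other pairs $R''_{ij}=0$. With $\mathcal B_l=\mathcal B\cap\mathcal J_l$ we therefore have
$$1_{\mathcal B}R''1_{\mathcal B}=c^{-1}\,\mathbb E_{\rm labels}\big[1_{\mathcal B_1}R''1_{\mathcal B_2}\big].$$

Fix the labels. The events $\{i\in\mathcal B\}$, $i\in\mathcal J_1\cup\mathcal J_2$, are independent by lemma 6.1. Now
$$\|1_{\mathcal B_1}R''1_{\mathcal B_2}\|^2=\Big\|\sum_{i\in\mathcal B_1}1_{\mathcal B_2}R''1_{\{i\}}R''1_{\mathcal B_2}\Big\|,$$
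and each summand has norm at most $L=\max_i\sum_{j\in\mathcal B_2}\|R''_{ij}\|^2$. Conditionally on $\mathcal B_2$, inequality (6.2) bounds the expectation by $2N^{-\alpha}(1+n_1)^2+CL\log N$.

In turn, $L$ is the norm of a sum of independent diagonal matrices, each of norm at most $\log^{-4}N$. By (6.2) and (6.3), $\mathbb EL\le2N^{-\alpha}+C\log^{-3}N$. This proves (6.4).

Finally let $\Theta$ be block diagonal with entries $\sqrt{w_i}\,1_{\{i\in\mathcal B\}}\mathrm{Id}$. Then $\|\sum_{\mathcal B}w_i\Pi_i\|=\|\Theta R\Theta\|$, and the same identity holds for each component. The matrix $\Theta R'\Theta$ is block diagonal over the components. Replacing $R$ by $R'$, and then $R'$ by $R$ on each component, costs at most $2\Lambda\|1_{\mathcal B}R''1_{\mathcal B}\|$. This is at most $\varepsilon$ w.h.p., by (6.4). ∎

### 6.3 Conclusion

Fix a sign and put $w_i=(\pm(\ell_i-1))_+$. By lemmas 6.1 and 6.2, w.h.p.
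$$\lambda_{\max}\big(\pm(\widetilde G-\mathrm{Id})\big)\le2\varepsilon+\max_{\mathcal C}\max_{|v|=1}\sum_{i\in\mathcal C}w_i\langle v,\Pi_iv\rangle .$$
The last sum equals $\pm\sum_{\mathcal C}s_i(\ell_i-1)$, where $s_i=\langle v,\Pi_iv\rangle1_{\{w_i>0\}}$. These numbers satisfy
$$0\le s_i\le N\mu(\chi_i),\qquad\sum_is_i\le1.\tag{6.5}$$
Round each $s_i$ down to a multiple of $1/\log N$. This preserves (6.5) and changes the sum by at most $k\Lambda/\log N$.

Put $V=\sum_{\mathcal C}s_iV_i$. By (6.5), $0\le V\le N\sum_i\chi_i\le N$ and $\mu(V)\le1$. Moreover $\sum_{\mathcal C}s_i(\ell_i-1)=\mu_t(V)-\mu(V)$.

The function $V$ belongs to a deterministic family with at most $N(\log N)^C$ members, since it is specified by a connected set with fewer than $k$ vertices and by the rounded weights. Proposition 4.3 and a union bound give, w.h.p.,
$$\lambda_{\max}\big(\pm(\widetilde G-\mathrm{Id})\big)\le\pm(r^\pm-1)+4\varepsilon .$$
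As $\varepsilon$ is arbitrary, proposition 5.2 follows. ∎

## 7 The bounds are attained

The method is a change of measure followed by a truncated second moment estimate, as is usual for thick points and cover times [1, 8].

**Proposition 7.1** *Let $\varepsilon>0$. Let $\psi=1_B$ or, if $d=2$, any bounded radial $\psi\ge0$ supported in $B$ with $\int\psi>0$. There are a fixed invertible matrix $\sigma_*$, a scale $h$ and a finite set $\mathcal Z$ with the following properties, for large $N$.*

1. *The ellipsoids $z+h\sigma_*B$, $z\in\mathcal Z$, are disjoint, have mass at least $1/N$, and lie in a fixed compact subset of the interior of $K$. If $d=2$, then $h=N^{-1/2+\eta}$ for a fixed $\eta\in(0,1/6)$.*
2. *Put $\psi_z=\psi(\sigma_*^{-1}(\cdot-z)/h)$. With $\mathbb P_x$-probability tending to one,*
$$\min_z\frac{\mu_t(\psi_z)}{\mu(\psi_z)}\le r^-+\varepsilon,\qquad\max_z\frac{\mu_t(\psi_z)}{\mu(\psi_z)}\ge r^+-\varepsilon,\qquad\max_z\mu_t(1_{z+2h\sigma_*B})\le Ch^d .$$

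**Proof** Choose $r\in(r^-,r^+)$ within $\varepsilon/2$ of one endpoint, so that $\tau I(r)<1$. We shall find a cell whose ratio is within $\varepsilon/2$ of $r$. The parameters below can be chosen to suit both endpoints. We take $\delta$ small and then $\eta$ small.

*Step 1: the cells.* Pick $z_*\ne x$ in the interior of $K$ with $\rho_*:=p(z_*)\sqrt{\det a(z_*)}\le(1+\delta)\rho$. Put $\sigma_*=\sigma(z_*)$. We work in the coordinates $\sigma_*^{-1}(\cdot-z_*)$, in which $a(0)=\mathrm{Id}$ and $p(0)=\rho_*$. Put $s_1=N^{-\eta}$. We define a radial function $f$, equal to $1$ outside a ball $B(0,s_0)$.

- If $d\ge3$, take a smooth positive radial $f_0$ with $|\int_Bf_0^2-r|\le\delta$ and $J(f_0)\le I(r)+\delta$, equal to $1$ outside a ball $B(0,M)\supset B$. Put $h^d=(1+\delta)/(\rho_*N)$, $f=f_0(\cdot/h)$, $s_0=Mh$ and $\mathcal Z=4s_0\mathbb Z^d\cap B(0,s_1)$.
- If $d=2$, put $h=N^{-1/2+\eta}$, $s_0=N^{-2\eta}$ and $\mathcal Z=4h\mathbb Z^2\cap B(0,s_1)$. Let $f$ be continuous, equal to $\sqrt r$ on $B(0,h)$, and affine in $\log|y|$ for $h\le|y|\le s_0$.

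Point 1 holds, and $n:=|\mathcal Z|\asymp(s_1/h)^d$. The function $f$ lies between two positive constants. The field $H=\nabla\log f$ satisfies $|H(y)|\le C/(|y|\vee h)$. In the plane this bound improves by a factor $1/\log N$.

Call *dyadic* the numbers $2^jh\le2s_1$, $j\ge0$, and put $\phi_0=1_{B(0,s_1)}/|B(0,s_1)|$. Let $T$ be the last time $v\le t$ at which
$$\int_0^v\phi_0(X_u-z)\,du\le(1+\delta)\rho_*t,\qquad\int_0^v1_{B(z,s)}(X_u)\,du\le\Lambda ts^d\tag{7.1}$$
hold for all $z\in\mathcal Z$ and all dyadic $s$. Both integrals are continuous and nondecreasing in $v$, so $T$ is a stopping time.

Apply proposition 4.2 with $u=2\log N$, noting that $g_{Cs_1^{-d}}/g_N\le2\eta+o(1)$. For $\eta$ small and $\Lambda$ large, w.h.p.
$$T=t\quad\text{and}\quad|\mu_t(\phi_0(\cdot-z))/\rho_*-1|\le\delta\ \text{ for all }z.\tag{7.2}$$

*Step 2: occupation times after tilting.* For a bounded vector field $F$ put
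$$Z(F)=\exp\Big(\int_0^TF^*\sigma(X_u)\,dW_u-\frac12\int_0^T|\sigma^*F|^2(X_u)\,du\Big).$$
Let $H_z=H(\cdot-z)$, $Z_z=Z(H_z)$ and $\mathbb Q_z=Z_z\mathbb P_\mu$. Under $\mathbb Q_z$ the drift is $b+aH_z$ up to time $T$. Put
$$k_z=\frac{t^{-1}\int_0^T\phi_0(X_u-z)\,du}{\int\phi_0f^2}.$$
The denominator tends to $1$, so $k_z\le(1+\delta+o(1))\rho_*$.

Let $\phi$ be radial with $|\phi|\le Cs^{-d}1_{B(0,Cs)}$, where $h\le s\le s_0$. We claim that, uniformly in $z$, $s$ and $\phi$,
$$\mathbb E_{\mathbb Q_z}\Big|\frac1t\int_0^T\phi(X_u-z)\,du-k_z\int\phi f^2\Big|\le\frac C{\sqrt{\log N}}.\tag{7.3}$$
Subtract a multiple of $\phi_0$ from $\phi$ to obtain $\widetilde\phi$ with $\int\widetilde\phi f^2=0$. Let $w$ be the radial function vanishing outside $B(0,s_1)$ with
$$w'(\xi)=-2\xi^{1-d}f(\xi)^{-2}\int_0^\xi\widetilde\phi(v)f(v)^2v^{d-1}dv .$$
Then $w\in C^{1,1}$ and $\frac12\Delta w+H\cdot\nabla w=-\widetilde\phi$ almost everywhere. Moreover,
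$$|w|\le Cg_N,\qquad|\nabla w(y)|\le C|y|(|y|\vee s)^{-d},\qquad|D^2w(y)|\le C(|y|\vee s)^{-d}.$$

We have $|a-\mathrm{Id}|\le Cs_1$ on $B(0,2s_1)$. So the generator under $\mathbb Q_z$, applied to $w(\cdot-z)$, differs from $-\widetilde\phi(\cdot-z)$ by at most $Cs_1(|\cdot-z|\vee s)^{-d}1_{B(z,s_1)}$. Summing (7.1) over dyadic scales, the integral of this error up to $T$ is $O(ts_1\log N)$. In the same way, the martingale part of $w(X-z)$ has bracket $O(tg_N)$. Since $g_N/t=O(1/\log N)$, the Itô–Krylov formula for $C^{1,1}$ functions gives (7.3).

*Step 3: the mixture of the $\mathbb Q_z$ is close to $\mathbb P_\mu$.* Put $H_z^s=H_z1_{\{|\cdot-z|>s\}}$. We use $s=0$ if $d\ge3$, and all dyadic $s\le s_0$ if $d=2$. In the plane $H_z^h=H_z$.

Under $\mathbb Q_z$, $\log Z(H_z^s)$ is the sum of $\frac12\int_0^T|\sigma^*H_z^s|^2$ and a martingale. By (7.1) this martingale has bracket $O(\log N)$. Apply (7.3) to $h^{2-d}|H|^2$ if $d\ge3$. If $d=2$, apply it to $(\log N)^2|H|^2$ on each dyadic annulus and add the errors. With the exponential martingale inequality, this gives
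$$\log Z(H_z^s)\le(1+\delta)\rho_*t\cdot\frac12\int_{|y|>s}|\nabla f|^2+o(\log N)$$
for all these $s$, with $\mathbb Q_z$-probability tending to one uniformly in $z$.

If $d\ge3$, the main term is at most $(\tau I(r)+O(\delta))\log N$. If $d=2$, it is at most $(2\tau I(r)+O(\delta+\eta))\log(s_0/s)$. Since $\tau I(r)<1$, we get $\inf_z\mathbb Q_z(E_z)\to1$, where
$$E_z=\{Z_z\le N^{1-2d\eta}\}\quad(d\ge3),\qquad E_z=\{Z(H_z^s)\le N^\eta(s_0/s)^2\text{ for all dyadic }s\le s_0\}\quad(d=2).$$

Let $Y=n^{-1}\sum_zZ_z1_{E_z}$, so that $\mathbb E_\mu Y\to1$. If $|z-z'|>2s_0$, the two fields have disjoint supports and $\mathbb E_\mu Z_zZ_{z'}=1$. For $d\ge3$ only the diagonal remains. It contributes at most $N^{1-2d\eta}/n\to0$ to $\mathbb E_\mu Y^2$.

For $d=2$, let $z\neq z'$ with $|z-z'|\le2s_0$. Choose a dyadic $s$ with $2s\le|z-z'|<4s$, and put $F=H_z-H_z^s$. Then
$$Z_zZ_{z'}=Z(H_z^s)\,Z(F+H_{z'})\exp\Big(\int_0^TF^*aH_{z'}(X_u)\,du\Big).$$
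The integrand vanishes outside $B(z,s)$. On that ball it is at most $C/\big(s(|X_u-z|\vee h)\log^2N\big)$. By (7.1) the integral is $O(t/\log^2N)=O(1)$. Hence
$$\mathbb E_\mu[1_{E_z}Z_zZ_{z'}]\le CN^\eta(s_0/s)^2,$$
and the same bound holds for $z'=z$ with $s=h$. For given $z$ and $s$ there are $O(s^2/h^2)$ points $z'$. These pairs contribute at most $CN^\eta(s_0/s_1)^2\log N\to0$.

In both cases $\mathbb E_\mu Y^2\le1+o(1)$, so $Y\to1$ in $L^2$. The variable $n^{-1}\sum_zZ_z-Y$ is nonnegative and its mean tends to $0$. Therefore $n^{-1}\sum_z\mathbb Q_z-\mathbb P_\mu\to0$ in total variation.

*Step 4.* Take $\phi=h^{-d}\psi(\cdot/h)$. Consider the event that, for some $z$, the absolute value in (7.3) is at most $(\log N)^{-1/4}$. Its probability tends to one under every $\mathbb Q_z$, uniformly in $z$. By step 3 it holds w.h.p.

Now $\int\phi f^2/\int\phi$ is within $\delta$ of $r$, and $\mu(\phi(\cdot-z))\sim\rho_*\int\phi$. Together with (7.2), this gives a cell with ratio $r+O(\delta)$. The last bound in point 2 follows from (7.1) and (7.2). So point 2 holds under $\mathbb P_\mu$.

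Finally, $z_*\ne x$. For small fixed $v$, the process started at $x$ avoids a fixed neighbourhood of $z_*$ up to time $v$, with probability as close to one as we like. The law of $X_v$ is absolutely continuous with respect to $\mu$. Applying the stationary result on $[v,t]$ gives point 2 under $\mathbb P_x$. ∎

**Proof of theorem 3.1(ii)** Take $\psi=1_B$. The ellipsoids of proposition 7.1 define a histogram in $\mathcal S_N$ whose eigenvalues are the ratios in point 2. Let $\varepsilon\to0$ by a diagonal argument, and use part (i) for the opposite inequalities. ∎

**Proof of theorem 3.3** We have $S\in\mathcal S_N$ with $N=CD\asymp n^2$, and (3.1) holds with $\tau=1/(2\pi y)$. Thus $r^\pm=(1\pm\sqrt y)_+^2$, and theorem 3.1(i) gives one half of the assertion.

For the other half, use proposition 7.1 with $\sqrt\psi$ smooth. Note that $nh\asymp N^\eta$. In the piecewise polynomial case, let $f_z$ be a piecewise constant interpolant of $\sqrt{\psi_z}$. Then
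$$|f_z-\sqrt{\psi_z}|\le CN^{-\eta}1_{z+2h\sigma_*B}.$$
In the trigonometric case, let $f_z$ be the truncated Fourier series of $\sqrt{\psi_z}$. Its uniform error is $O((nh)^{-j})$ for every $j$, hence $o(h)$.

In both cases, with probability tending to one, $f_z-\sqrt{\psi_z}$ is $o(h)$ in $\|\cdot\|_t$ and in $\|\cdot\|_\mu$, for all $z$. Since $\|\sqrt{\psi_z}\|_\mu\asymp h$, the functions $f_z\in S$ realize the ratios of proposition 7.1 up to $o(1)$. ∎

## 8 Examples

Consider the planar version of the process simulated in [15]:
$$dX_t=-\frac{\gamma X_t}{1+|X_t|^2}\,dt+dW_t,\qquad\gamma>1 .$$
Its invariant density is $\frac{\gamma-1}\pi(1+|y|^2)^{-\gamma}$, so $\rho=(\gamma-1)3^{-\gamma}/\pi$. For the models of theorem 3.3, the smallest eigenvalue degenerates at
$$(\log D)^2\sim2(\gamma-1)3^{-\gamma}\,t .$$
Since $\tau_\Omega/\tau_*=10+4\sqrt6$ in the plane, $\Omega_t$ requires about $19.8$ times as long as stability does. The thresholds depend only on the smallest value of the density on $K$. This agrees with the difficulties on regions of low density reported in [15, Remark 9.1].

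For $d=3$ the function $I$ is explicit. Let $R=(3/4\pi)^{1/3}$ be the radius of $B$, and let $k\in(0,\pi/2)$ or $k\in i(0,\infty)$. Put $s=|y|/R$ and
$$f=\frac{\sin ks}{ks\cos k}\quad(s\le1),\qquad f=1+\frac1s\Big(\frac{\tan k}k-1\Big)\quad(s\ge1).$$
This is a positive solution of $\Delta f+k^2R^{-2}1_Bf=0$. The quadratic form of this operator therefore has a sign, so $f$ minimizes $J$ given its own value of $\int_Bf^2$. Integration yields
$$r=\frac3{2k^2}\Big(\frac1{\cos^2k}-\frac{\tan k}k\Big),\qquad I(r)=\pi R\Big(\frac1{\cos^2k}-\frac{3\tan k}k+2\Big).$$
Real $k$ determine $r^+$, and imaginary $k$ determine $r^-$ when it is positive. I have not determined the limits for individual models in $d\ge3$, such as cubic histograms or trigonometric spaces. Theorem 3.1 places their extreme eigenvalues asymptotically in $[r^-,r^+]$.
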